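# Optimal Halving Time of Deterministic Methods under Communication Delays in Two-Sided Polyak-Łojasiewicz Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much a communication delay must slow down min-max optimization under the two-sided Polyak-Łojasiewicz (PŁ) condition. Each of two players evaluates its own partial gradient instantly, and every message takes time $\tau$. Let $\kappa$ be the condition number and $\chi$ the ratio of the coupling constant to the PŁ constant. For $\chi$ between a numerical constant and $\kappa$, the optimal time to halve the duality gap is of order $\tau\chi\min\{\chi,\sqrt\kappa\}$. The optimum is over all deterministic protocols whose number of gradient evaluations is bounded independently of the dimension. Two-time-scale gradient descent-ascent is therefore optimal when $\chi\le\sqrt\kappa$. With a single smoothness constant, the optimal time is of order $\kappa^{3/2}\tau$. The main step is a hard instance that is PŁ in each variable for every value of the other.**

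***Index Terms*—Min-max optimization, communication delays, lower bounds.**

## I. Introduction

Two players wish to solve

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}f(x,y),\tag{1}$$

where $f$ satisfies the two-sided PŁ condition with constant $\mu$ and need not be convex or concave. The first player can evaluate $\nabla_xf$, the second can evaluate $\nabla_yf$, and a message between them takes time $\tau$. Each partial gradient is $L$-Lipschitz in its own variable and $\ell$-Lipschitz in the other, with $\ell\le L$. We write $\kappa=L/\mu$ and $\chi=\ell/\mu$.

Do and Doan [1] studied two-time-scale gradient descent-ascent (GDA) when the whole gradient is delayed, and obtained a convergence exponent of order $1/(\kappa^8\tau)$. They name computation and communication as the two sources of delay. Faster machines reduce the first but not the second. We therefore ask what slowdown communication alone forces on every method.

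**Main contributions.** Let $T^\star$ be the least time in which a deterministic protocol can halve the duality gap. The protocol may use any number of gradient evaluations that does not depend on $d$. We prove that

$$T^\star=\Theta\big(\tau\chi\min\{\chi,\sqrt\kappa\}\big)\qquad\text{for }\chi_0\le\chi\le\kappa,\tag{2}$$

where $\chi_0$ is a numerical constant. There are two regimes.

- For $\chi\le\sqrt\kappa$, the time is $\Theta(\chi^2\tau)$, and two-time-scale GDA attains it. No deterministic use of momentum, prediction or local computation improves this order.
- For $\chi\ge\sqrt\kappa$, partial acceleration is possible. When $\ell=L$, the time is $\Theta(\kappa^{3/2}\tau)$.

The lower bound is the main contribution. The upper bounds adapt known techniques.

### A. Related works

**Two-sided PŁ problems.** Linear convergence of two-time-scale GDA was proved in [2], [3], and convergence can fail with equal time scales [4]. A proximal scheme needs $\tilde O(\kappa^2)$ gradient evaluations [5]. With exact best responses, the method of [6] contracts by a constant factor in $O(\kappa+\chi^2)$ rounds. Our accelerated upper bound uses the proximal-point approach to weakly convex value functions, as in [7].

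**Delays and communication.** Delayed methods for convex-concave and monotone problems are studied in [8], [9]. The work [10] divides the gradient between two machines, as we do, for convex-concave problems. The bilinear instance of [11] gives a lower bound of order $\chi$. We know of no stronger earlier bound on communication for two-sided PŁ functions.

**Nonconvex lower bounds.** Gated chains were developed in [12], and chains satisfying the PŁ condition in [13], [14]. Inserting a linear chain between nonconvex stages comes from [15], [16]. We use both ideas. The instances of [14]–[16] are PŁ or concave in only one variable, and their inner chains belong to one player, who could traverse them at no cost in our model. Our bidding game is in the spirit of the long paths used for fixed-point lower bounds [17].

## II. Descent-Ascent under Communication Delays

When each player sees the other with delay $\tau$, two-time-scale GDA reads

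$$\dot x(t)=-\alpha\nabla_xf(x(t),y(t-\tau)),\qquad \dot y(t)=\beta\nabla_yf(x(t-\tau),y(t)),\tag{3}$$

with $x(t)=y(t)=0$ for $t\le0$. Unlike in [1], a player's own variable is not delayed. Define the value functions and the duality gap by

$$\Phi(x)=\max_yf(x,y),\qquad\Psi(y)=\min_xf(x,y),\qquad\mathcal G(x,y)=\Phi(x)-\Psi(y).$$

**Main ideas of technical analysis.** In our hard instance, $\Phi$ descends through $n$ stages, and each stage requires $M$ exchanges. The difficulty is that a player who is waiting for a message can drive its own gradient to zero. The PŁ condition then says that this player is at a global best response, although most stages remain.

We resolve this in three steps. First, a sensor detects that the player is waiting. Second, a cascade of bidding games amplifies the sensor. The opponent can cancel any bid, but doing so makes a fresh bid available. Third, the amplified sensor switches the objective to a mirror copy with the roles exchanged. In that copy, the waiting player has nothing left to gain.

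We use the following assumptions and model.

**Assumption II.1.** *For all $x,x',y,y'$,*

$$\|\nabla_xf(x,y)-\nabla_xf(x',y')\|\le L\|x-x'\|+\ell\|y-y'\|,$$
$$\|\nabla_yf(x,y)-\nabla_yf(x',y')\|\le \ell\|x-x'\|+L\|y-y'\|.$$

**Assumption II.2.** *The optima defining $\Phi$ and $\Psi$ are attained, and for all $x,y$,*

$$\|\nabla_xf(x,y)\|^2\ge2\mu[f(x,y)-\Psi(y)],\qquad\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)].$$

**Definition 1.** *A protocol with budget $Q$ is a pair of deterministic programs. The first may query $(f,\nabla_xf)$ and the second may query $(f,\nabla_yf)$, at arbitrary pairs $(x,y)$. Queries take no time, and at most $Q$ are made. Arbitrary messages may be sent at any time and arrive $\tau$ later. At time $T$, the first program outputs $\hat x$ and the second outputs $\hat y$.*

*The halving time $T^\star$ is the infimum of the times $T$ for which some $Q$ has the following property. In every dimension, there is a protocol with budget $Q$ that achieves $\mathcal G(\hat x,\hat y)\le\frac12\mathcal G(0,0)$ for every $f$ satisfying Assumptions II.1–II.2.*

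We use two published facts. A smooth $\mu$-PŁ function $\phi$ has a minimizer within distance $\|\nabla\phi(x)\|/\mu$ of any $x$ [18]. Also, $\Phi$ is differentiable, with $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every maximizer $y^\star$ of $f(x,\cdot)$ [19, Lemma A.5].

**Lemma II.1.** *Under Assumptions II.1–II.2,*

$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\chi\|\nabla_yf(x,y)\|.\tag{4}$$

*Moreover, $\nabla\Phi$ is $(L+\ell\chi)$-Lipschitz, $\Phi+\frac L2\|\cdot\|^2$ is convex, $\min\Phi=\max\Psi=:f^\star$, and $\|\nabla\Phi\|^2\ge2\mu(\Phi-f^\star)$.*

*Proof.* Comparing $y$ with the nearest maximizer gives (4). Applying (4) at $(x',y^\star)$ gives the Lipschitz bound. Convexity holds because $\Phi+\frac L2\|\cdot\|^2$ is a maximum of convex functions. Finally,

$$\|\nabla\Phi(x)\|^2\ge2\mu[\Phi(x)-\Psi(y^\star)]\ge2\mu[\Phi(x)-\inf\Phi].$$

So $\Phi$ has a minimizer, and $\Phi(x)=\Psi(y^\star)$ there. □

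## III. Main results

### A. Upper bounds

The first lemma uses a coupled Lyapunov function as in [1]–[3] and the treatment of delay terms in [1], [20].

**Lemma III.1.** *Suppose that Assumptions II.1–II.2 hold and $\chi\ge1$. Let $\alpha=1/(9\chi^2\mu\tau)$, $\beta=2/(\mu\tau)$ and $V=(\Phi-f^\star)+\frac12(\Phi-f)$. Along (3),*

$$V(t)\le e^{-t/(18\chi^2\tau)}V(0).$$

*Proof.* Let $a,b$ be the partial gradients at $(x(t),y(t))$. Write $\dot x=-\alpha(a+\epsilon_x)$ and $\dot y=\beta(b+\epsilon_y)$. Then

$$\dot V=\langle a,\dot x\rangle-\tfrac12\langle b,\dot y\rangle+\tfrac32\langle\nabla\Phi-a,\dot x\rangle.$$

By (4) and $\beta=18\chi^2\alpha$, the last term is at most $\frac1{4\alpha}\|\dot x\|^2+\frac\beta8\|b\|^2$. Put $Z=\frac1{4\alpha}\|\dot x\|^2+\frac1{4\beta}\|\dot y\|^2$. Polarizing the first two terms gives

$$\dot V\le-\tfrac\alpha2\|a\|^2-\tfrac\beta8\|b\|^2-Z+\tfrac\alpha2\|\epsilon_x\|^2+\tfrac\beta4\|\epsilon_y\|^2.$$

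Lemma II.1 gives $\mu V\le\|a\|^2+\frac54\chi^2\|b\|^2$. Also $\|\epsilon_x\|^2\le\ell^2\tau\int_{t-\tau}^t\|\dot y\|^2$, and symmetrically for $\epsilon_y$. With $\sigma=\alpha\mu/2$,

$$\dot V\le-\sigma V-Z+\frac4{9\tau}\int_{t-\tau}^tZ.$$

Multiply by $e^{\sigma t}$ and integrate. The terms in $Z$ have a nonpositive total, since $\frac49e^{\sigma\tau}\le1$ and $Z=0$ for $t<0$. □

**Lemma III.2.** *Under Assumptions II.1–II.2, $O(\kappa+\chi\sqrt\kappa)$ evaluations of $\nabla\Phi$ reduce $\Phi-f^\star$ by a factor of eight.*

*Proof.* Given a center $c$, let $\phi=\Phi+L\|\cdot-c\|^2$. It is $L$-strongly convex, with condition number at most $3+\chi^2/\kappa$. Let $\bar x$ be its minimizer and $\Delta=\phi(c)-\phi(\bar x)\ge\frac L2\|\bar x-c\|^2$.

Nesterov's method [21], started at $c$, halves $\phi-\min\phi$ in $O(1+\chi/\sqrt\kappa)$ steps. It therefore decreases $\Phi$ by at least $\Delta/2$. Since $\nabla\Phi(\bar x)=2L(c-\bar x)$,

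$$\Phi(c)-f^\star\le\Delta+(2\kappa+1)L\|\bar x-c\|^2\le(4\kappa+3)\Delta.$$

Thus $O(\kappa)$ successive centers suffice. □

### B. Two building blocks

Fix $n=2^m\ge4$ and an integer $1\le M\le\sqrt n$, and put $N=nM$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants independent of $n$ and $M$. Positive and negative parts are nonnegative and taken coordinatewise. All functions below have locally Lipschitz gradients, and bounds on second derivatives hold almost everywhere.

Let $h(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $h'^2\ge4h(1-h)$ and $h(1-t)=1-h(t)$. Let $g(t)=h((t+2)/8)$. Then $g=1$ on $[6,\infty)$ and $g'\ge1/13$ on $[-1,4]$.

Vector variables come in *blocks*, each with a radius $\rho$. Until the last step of the construction, a block ranges over the ball of radius $3\rho$. A vector $\nu$ is *outward* at a block $b$ if $\nu=\vartheta b$ with $\vartheta\ge0$, where $\vartheta=0$ if $\|b\|<\rho$. For several blocks, this is required of each. Outward vectors form a cone. They will be the gradients of confining walls.

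A function is *slow* if its value and first two derivatives are $O(1)$.

**The bidding game.** The bids $p\in\mathbb R^N$ have radius $R=60/\eta^2$, where $\eta\le1/10$ is fixed below. The answers $q\in\mathbb R^N$ have radius $6R$. With $q_0=1$ and $r\in\mathbb R$, define

$$T_j=\sum_{i\ge j}q_i^2,\qquad\pi_j(q)=\tanh(q_{j-1})\,h(2-T_j)\quad(1\le j\le N),$$

$$U(p,r,q)=\|(p-q)_+\|^2-\|p_-\|^2+\eta\big[\langle p,\pi(q)\rangle+h(4q_N^2)g(r)\big].\tag{5}$$

The bidder can always raise a small $U$, and the opponent can always lower a large one.

**Lemma III.3.** *For a numerical $\eta$, the function $U$ is slow and $\partial_rU\ge0$. For all outward $\nu$:*

*(a) if $U\ge1$, then $\|\nabla_qU+\nu\|\gtrsim1$;*

*(b) if $U\le4$ and $-1\le r\le2$, then $\|\nabla_pU-\nu\|+\partial_rU\gtrsim1$.*

*Proof.* The set $J=\{j\ge1:T_j<2\}$ is a final segment of the indices. Hence $\|q_J\|^2<2$ and $\sum_{j\in J}\tanh^2(q_{j-1})\le3$. The coordinates of $\pi$ outside $J$ vanish, with their derivatives. So $\|\pi\|\le\sqrt3$, and the product rule bounds the first two derivatives of $\pi$ by absolute constants. Thus $U$ is slow. Clearly $\partial_rU\ge0$.

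Put $A=\|(p-q)_+\|$, $A'=\|p_-\|$ and $J'=J\cup\{j:q_j<0\}$. Since $p_+\le(p-q)_++q_+$,

$$\|p_{J'}\|\le A+A'+2.\tag{6}$$

The bracket in (5) and its $q$-gradient are therefore bounded by $C_1(1+A+A')$, with $C_1\ge1$ independent of $R$. Fix $\eta=1/(10C_1)$.

(a) We have $A^2\ge1+A'^2-(1+A+A')/10$, which implies $A\ge(1+A')/2$. So the last term of (5) has $q$-gradient of norm at most $0.3A$.

Also $\langle(p-q)_+,q\rangle\le\langle(p-q)_+,p\rangle\le3RA$. If $\nu\ne0$, then $\|q\|\ge6R$, so the cosine between $(p-q)_+$ and $\nu$ is at most $1/2$. In all cases $\|2(p-q)_+-\nu\|\ge\sqrt3A$, which proves (a).

(b) If $|q_N|\ge1/2$, then $\partial_rU\ge\eta/13$. Otherwise let $j\ge1$ be the first index with $T_j\le1$. Then $\sum_{i=j}^Nq_{i-1}^2\ge3/4$. Since $\tanh^2t\ge\frac12\min\{1,t^2\}$, we get $\|\pi\|^2\ge3/8$.

Suppose that $\|\nabla_pU-\vartheta p\|\le\eta^2$ for an outward vector $\vartheta p$, where

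$$\nabla_pU=2(p-q)_++2p_-+\eta\pi.$$

The inner product with $p_-$ gives $A'\le1$, and then $U\le4$ gives $A\le3$. Hence $\|\nabla_pU\|\le9$ and $\vartheta\le10/R$. By (6),

$$\|(\nabla_pU)_{J'}\|\le\eta^2+60/R=2\eta^2.$$

Now $(p-q)_++p_-\ge q_-$, and both $q_-$ and $\pi$ are supported in $J'$. Thus $\|(2q_-+\eta\pi)_+\|\le2\eta^2$. It follows that $\|\pi_+\|\le2\eta$ and

$$\|\pi_-\|\le\|q_-\|\le\eta^2+\eta\sqrt3/2\le\eta.$$

This contradicts $\|\pi\|^2\ge3/8$. □

**The relay.** Let $z=(z_{kj})$, with $k\le n$ and $j\le3M$, be a block of radius $R\sqrt n$. Let $w=(w_{kj})$, with $j<3M$, have radius $6R$. Define

$$(Dz)_{kj}=M(z_{kj}-z_{k,j+1}),\qquad a_k=\frac1{\sqrt M}\sum_{j\le M}z_{kj},\qquad b_k=\frac1{\sqrt M}\sum_{j>2M}z_{kj}.$$

Thus $a_k$ and $b_k$ are the input and output of stage $k$. The map $D$ is onto, and its nonzero singular values lie between $2M\sin\frac{\pi}{6M}\ge1$ and $2M$. The functional $a_k-b_k$ has norm $\sqrt2$ and vanishes on $\ker D$. Hence

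$$\|D^\top w\|\ge\|w\|,\qquad|a_k-b_k|\le\sqrt2\|Dz\|.\tag{7}$$

With $b_0=1$, put

$$P(z)=\sum_{k=1}^n\big[(a_k)_-^2-h(b_{k-1})g(a_k)\big],$$

$$G(z,w)=\langle w,Dz\rangle-\tfrac12\|w\|^2-n(\|w\|-1)_+^2,\qquad G^\star(z)=\max_wG(z,w).$$

The sensor is $s_0=h(\sigma_1+\sigma_2)$, where

$$\sigma_1=h\Big(\sum_kh(a_k-3)h(2-b_k)\Big)h(2-8\|w\|),\qquad\sigma_2=h\Big(-\frac{\langle w,Dz\rangle}{\sqrt n}-1\Big).$$

Using $M\le\sqrt n$, we have the following bounds up to numerical factors. For $\sigma_1$, note that the squared gradient norm of the inner sum is at most a constant times that sum.

| | value | $\nabla_z$ | $\nabla_w$ | $\nabla^2_{zz}$ | $\nabla^2_{zw}$ | $\nabla^2_{ww}$ |
|---|---|---|---|---|---|---|
| $P+G$ | $n$ | $\sqrt n$ | $n$ | $1$ | $M$ | $n$ |
| $s_0$ | $1$ | $1$ | $M$ | $1$ | $M$ | $n$ |

**Lemma III.4.** *For all outward $\nu$:*

*(a) $Y=\|\nabla_wG-\nu\|$ satisfies $Y^2\gtrsim G^\star-G+s_0$ and $\|\nabla_ws_0\|\lesssim Y$;*

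*(b) if $s_0<1$ and $b_n<1$, then $\|\nabla_z(P+G)+\nu\|\ge1/R$.*

*Proof.* (a) Since $\|Dz\|\le6Rn$, the maximizer satisfies $\|w^\star\|\le1+3R$. Thus $\langle\nu,w^\star-w\rangle\le0$, and strong concavity gives $Y^2\ge2(G^\star-G)$.

If $\sigma_1>0$, then $\|w\|<1/4$ and $a_k-b_k>1$ for some $k$. So $Y\ge1/\sqrt2-1/4$ by (7). If $\sigma_2>0$, write $\nabla_wG-\nu=Dz-cw$ with $c\ge1$. Then $Y^2\ge\|Dz\|^2+2\sqrt n$. Finally,

$$\|\nabla_ws_0\|\lesssim\mathbf 1_{\sigma_1>0}+\mathbf 1_{\sigma_2>0}\|Dz\|.$$

These estimates prove (a).

(b) Suppose that the norm is below $1/R$. The $a_k,b_k$ are orthonormal coordinates. Each partial derivative of $P$ in these coordinates is nonpositive, and vanishes when its coordinate exceeds $6$. Therefore $\langle\nabla P,z\rangle\ge-9\sqrt n\|\nabla P\|$. Since $\sigma_2<1$, also $\langle w,Dz\rangle>-2\sqrt n$. Taking the inner product with $z$ gives

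$$\|\nu\|\le(3+9\|\nabla P\|)/R.$$

The partial derivatives have a common sign, so the projection of $\nabla P$ on $\ker D$ has norm at least $\|\nabla P\|/\sqrt3$. The projection of $\nabla_zG$ is zero. Hence $\|\nabla P\|\le\sqrt3(1/R+\|\nu\|)$.

As $R\ge6000$, both $\|\nu\|$ and $\|\nabla P\|$ are below $1/100$. By (7), $\|w\|\le1/8$. At the first $k$ with $b_k<1$, we have $|\partial_{a_k}P|=2(a_k)_-+g'(a_k)$, which forces $a_k>4$. Then $\sigma_1=1$, contradicting $s_0<1$. □

### C. Amplifying the sensor

Let $E_i=2^i/n$ for $0\le i\le m$, so that $E_m=1$. The minimizer holds blocks $\xi=(\xi_0,\dots,\xi_m)$ and a scalar $u$. The maximizer holds blocks $\zeta=(\zeta_0,\dots,\zeta_m)$ and a scalar $v$. Set $z=\xi_0/E_0$ and $w=\zeta_0/\sqrt{E_0}$. For $1\le i\le m$, set

$$U_i=U\big(\xi_i/E_i,\ u/E_i,\ \zeta_i/\sqrt{E_i}\big),\qquad s_i=h(U_i-3).$$

The radii are rescaled accordingly. Every radius is then $\gtrsim1/n$, and $\|\xi\|\lesssim1$. The last sensor $s=s_m$ is slow.

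Let $\bar U$ be a numerical bound on $|U|$, and let $\varphi(u)=\int_0^u\min\{nt_+,1\}h(7-t)\,dt$. For a small numerical $\epsilon>0$, define

$$\begin{aligned}B(\xi,u;\zeta,v)={}&E_0\big[P+G-\epsilon h(b_n)g(nu)\big]-\varphi(u)-s\,h(4v)g(u)\\&-\epsilon\sum_{i=1}^mE_i\big[(U_i-1)_+^2+s_{i-1}(U_i+\bar U)\big].\end{aligned}\tag{8}$$

Call a function *tame* if its value is $O(1)$, its gradient is $O(\sqrt n)$, its Hessian is $O(n)$, and the Hessian block between the two players is $O(M\sqrt n)$. A slow function times a tame function is tame.

The function $B$ is tame. For the terms containing $P$, $G$ or $s_0$, this follows by rescaling the table. Apart from derivatives of $s_0$, the $i$th summand has gradient $O(1)$, Hessian $O(1/E_i)$ and mixed Hessian $O(E_i^{-1/2})$. These sum to $O(m)$, $O(n)$ and $O(\sqrt n)$. The same bounds give

$$|\langle\nabla_\xi B,\xi\rangle|\lesssim1,\qquad\|\nabla_bB\|\lesssim n\rho\ \text{ for each block }b\text{ of radius }\rho.\tag{9}$$

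Directly from (8),

$$\partial_uB\le-\mathbf 1_{1/n\le u\le6},\qquad\partial_us\ge0,\qquad|\partial_vB|\lesssim s.\tag{10}$$

For $u\ge7$ and $v\ge1/4$, the value $B(0,u;\zeta,v)$ depends only on $\zeta$. Denote it by $B_\infty(\zeta)$.

**Lemma III.5.** *Let $\bar B(\xi,u)=E_0[P+G^\star-\epsilon h(b_n)g(nu)]-\varphi(u)$, so that $0\le\bar B-B\lesssim1$. For small numerical $\epsilon$, all $\lambda,\gamma\ge0$ and all outward $\nu$,*

$$\|\nabla_\zeta(\lambda B-\gamma s)-\nu\|^2\gtrsim\lambda^2\big(\bar B-B+\mathbf 1_{s>0}\big).\tag{11}$$

*Moreover, $\Xi=\|\nabla_\xi(\lambda B-\gamma s)+\nu\|+\lambda|\partial_uB|+\gamma\,\partial_us$ satisfies:*

*(a) $\Xi\gtrsim\lambda$, if $|u|\le1/n$ and either $s<1$ or $v\ge1/4$;*

*(b) $\Xi\gtrsim\gamma$, if $-1\le u\le2$ and $1/8\le s\le5/8$.*

*Proof.* Let $-k_i$ be the derivative of $\lambda B-\gamma s$ with respect to $U_i$, including the dependence through $s_i$. All contributions have the same sign, so

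$$k_i\ge\lambda\epsilon E_i\big[2(U_i-1)_++s_{i-1}\big],\qquad k_m\ge\gamma h'(U_m-3).$$

For $i\ge1$, the $\zeta_i$-gradient is $-k_iE_i^{-1/2}\nabla_qU$. By Lemma III.3(a), this block contributes $\gtrsim\lambda^2E_i(U_i-1)_+^2$ to the left side of (11).

The $\zeta_0$-gradient is $\lambda\sqrt{E_0}\,[\nabla_wG+O(\epsilon)\nabla_ws_0]$. By Lemma III.4(a), for small $\epsilon$ it contributes $\gtrsim\lambda^2E_0(G^\star-G+s_0)$.

For $i\ge1$ we have $s_i\le\mathbf 1_{s_i>0}\le(U_i-1)_+^2$. Since $E_{i+1}=2E_i$ and $E_m=1$, summing the contributions proves (11).

Next, Lemma III.3(b) gives

$$\Xi\gtrsim k_i/E_i\qquad\text{whenever }s_i<1\text{ and }-1\le u/E_i\le2.\tag{12}$$

Taking $i=m$ proves (b). For (a), one of four cases occurs.

- If $b_n\ge1$, then $|\partial_uB|\ge\epsilon g'(nu)\gtrsim1$.
- If $b_n<1$ and $s_0<1$, then $\nabla_{\xi_0}B=\nabla_z(P+G)+O(\epsilon)$, and Lemma III.4(b) applies.
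- If $s_{i-1}=1>s_i$ for some $i$, then (12) applies with $k_i\ge\lambda\epsilon E_i$.
- Otherwise $s=1$. Then $v\ge1/4$, and $|\partial_uB|\ge g'(u)\gtrsim1$. □

### D. A hard two-sided PŁ function

**Lemma III.6.** *There is a function with $f(y,x)=-f(x,y)$ that satisfies Assumptions II.1–II.2 with $\mu\gtrsim1$, $L\lesssim n$ and $\ell\lesssim M\sqrt n$. There are also coordinate subspaces $\{0\}=X_0\subset\dots\subset X_N$ such that*

$$\nabla_xf(X_{t+1}\times X_t)\subset X_{t+1}\qquad(0\le t<N),\tag{13}$$

*and $\Phi\ge\frac34\Phi(0)>0$ on $X_N$.*

*Proof.* **Step 1: joining two mirror copies.** Let $x=(\xi,u,\zeta')$ and $y=(\xi',v,\zeta)$. From now on, $B$ and $s$ are evaluated at $(h(7-u)\xi,u;\zeta,v)$. Let $B'$ and $s'$ be their values at $(h(7-v)\xi',v;\zeta',u)$. Define

$$\omega(u)=\Big(1-\frac{(u-1)_+^2}{144}\Big)_+,\qquad S=\omega(u)^2+\omega(v)^2.$$

For a large numerical $K$, put

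$$F^+=K\omega(u)^2+B-h(u-9)B_\infty(\zeta'),$$
$$F^-=-K\omega(v)^2-B'+h(v-9)B_\infty(\zeta).$$

If $u,v\ge10$, then $F^+-F^-=KS$. Otherwise $S\gtrsim1$ and $F^+-F^-=KS+O(1)$, with an error independent of $K$. Hence $F^+-F^-\asymp S$ everywhere. Define

$$\Theta=K\log\frac{\omega(u)}{\omega(v)}+(v-u)^3,\qquad\theta=\tfrac12+s'-s+\Theta,\qquad\lambda=h(\theta),$$

$$H=F^-+\lambda(F^+-F^-).$$

We allow $\Theta=\pm\infty$, and set $\lambda=0$ when $S=0$. Then $H(y,x)=-H(x,y)$. The two terms of $\Theta$ have the same sign, so

$$\lambda>0\ \Longrightarrow\ v>u-2\ \text{ and }\ S\asymp\omega(u)^2.\tag{14}$$

We claim that $H$ is tame. The functions $F^\pm$ are tame, so consider the region $0<\theta<1$. There $|u-v|<2$ and $\omega(u)\asymp\omega(v)$.

- If $\min\{u,v\}<10$, then $\omega(u),\omega(v)\gtrsim1$, so $\lambda$ is slow.
- Otherwise $H=F^-+K\lambda S$. The first two derivatives of $\lambda$ are $O(S^{-1/2})$ and $O(S^{-1})$. So $\lambda S$ has bounded Hessian and gradient $O(\sqrt S)$, and it extends with Lipschitz gradient to $S=0$.

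This proves the claim. The block bound in (9) also holds for $H$.

**Step 2: the gradient inequality.** Let $\delta=\bar B(h(7-v)\xi',v)-B'\ge0$. The function $\underline F=F^--\delta$ depends only on $y$, and

$$0\le H-\underline F\asymp\delta+\lambda S\lesssim1.$$

Let $\nu$ be outward at the blocks of $x$, with $u$-component $-2nu_-$. Put $\Gamma=\|\nabla_xH+\nu\|$. We will show that

$$\Gamma^2\gtrsim\delta+\lambda S.\tag{15}$$

Let $\gamma=h'(\theta)(F^+-F^-)$ when $0<\theta<1$, and $\gamma=0$ otherwise. Then

$$\nabla_xH=\lambda\nabla_xF^++(1-\lambda)\nabla_xF^-+\gamma\nabla_x\theta.$$

Consider first the $\zeta'$-component. If $\lambda h(u-9)>0$, then $v>7$ by (14), so $B'=B_\infty(\zeta')$. This component therefore always equals

$$-\varpi\nabla_{\zeta'}B'+\gamma\nabla_{\zeta'}s',\qquad\varpi=1-\lambda+\lambda h(u-9).$$

By (11),

$$\Gamma^2\gtrsim\varpi^2(\delta+\mathbf 1_{s'>0}).\tag{16}$$

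Next consider the $u$-component. Differentiating $h(7-u)$ and $h(u-9)$ contributes $O(1)$ to $\partial_uF^+$ and $\partial_u\theta$, by (9) and the slowness of $s$. These contributions occur only for $6\le u\le10$, where the terms with $K$ dominate them. With (10), we obtain, for a numerical $c>0$,

$$-\partial_uF^+\ge c\,\omega(u)\mathbf 1_{u\ge1/n},\qquad-\partial_u\theta\ge3(v-u)^2+\frac{c\,\mathbf 1_{u\ge2}}{\omega(u)},\tag{17}$$

where the second inequality is used only for finite $\theta$. Also $(1-\lambda)|\partial_uF^-|\lesssim\varpi s'\lesssim\Gamma$, by (10) and (16). The other terms of the $u$-component are all nonpositive. Hence

$$\Gamma\gtrsim\lambda|\partial_uF^+|+\gamma|\partial_u\theta|+nu_-.\tag{18}$$

Together with the $\xi$-component, this gives $\Gamma\gtrsim\Xi$ for $u\le2$, with $\Xi$ as in Lemma III.5.

It now suffices to prove $\Gamma^2\gtrsim\lambda S$. Indeed, if $\varpi\ge1/2$, then (16) controls $\delta$. If $\varpi<1/2$, then $\lambda>1/2$ and $u<10$, so $\lambda S\gtrsim1\gtrsim\delta$.

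We may assume that $\lambda>0$ and, by (18), that $u\ge-1/n$. Recall from (14) that $S\asymp\omega(u)^2$.

*Case 1: $\theta\ge1/4$.* Here $\lambda\gtrsim1$.

- If $u\ge1/n$, then (17) and (18) give $\Gamma\gtrsim\omega(u)$.
- If $|u|\le1/n$, and either $s<1$ or $v\ge1/4$, then Lemma III.5(a) gives $\Gamma\gtrsim1$.
- If $|u|\le1/n$, $s=1$ and $v<1/4$, then $\Theta\le1/8$ and $\theta=s'-\frac12+\Theta$. Thus $s'>0$ and $\theta\le5/8$. So $\varpi\gtrsim1$, and (16) gives $\Gamma\gtrsim1$.

*Case 2: $0<\theta<1/4$.* Here $\gamma\gtrsim S\sqrt\lambda$ and $\varpi\ge1/2$.

- If $u\ge2$, then $\Gamma\gtrsim\gamma/\omega(u)\gtrsim\sqrt{\lambda S}$.
- If $u<2$ and $|\Theta|>1/8$, then $|v-u|\gtrsim1$, because $v<4$ and $\log\omega$ is Lipschitz on $(-\infty,4]$. Thus $\Gamma\gtrsim\gamma\gtrsim\sqrt\lambda$.
- If $u<2$, $|\Theta|\le1/8$ and $s'>0$, then (16) gives $\Gamma\gtrsim1$.
- If $u<2$, $|\Theta|\le1/8$ and $s'=0$, then $s=\frac12+\Theta-\theta\in[\frac18,\frac58]$. Lemma III.5(b) gives $\Gamma\gtrsim\gamma\gtrsim\sqrt\lambda$.

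This proves (15).

**Step 3: extension to the whole space.** For each block of radius $\rho$, choose a radial map into the ball of radius $3\rho$ that is the identity on the ball of radius $2\rho$. Its first two derivatives can be taken $O(1)$ and $O(1/\rho)$. Let $\tilde H$ and $\tilde F$ be $H$ and $\underline F$ composed with these maps. For a large numerical $K'$, set

$$f(x,y)=\tilde H(x,y)+W(x)-W(y),\qquad W(x)=nu_-^2+K'n\sum_{\text{blocks }b\text{ of }x}(\|b\|-\rho_b)_+^2.$$

Tameness and the block bound in (9) give $L\lesssim n$ and $\ell\lesssim M\sqrt n$.

If every block of $x$ has $\|b\|\le2\rho_b$, then (15) with $\nu=\nabla W$ gives $\|\nabla_xf\|^2\gtrsim\tilde H-\tilde F$. Otherwise the wall dominates in some block, so $\|\nabla_xf\|\gtrsim n\rho_b\gtrsim1$, and the same inequality holds.

The function $\tilde H-\tilde F$ is nonnegative and $O(n)$-smooth in $x$. Hence $\|\nabla_x\tilde H\|^2\lesssim n(\tilde H-\tilde F)$, and

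$$W(x)\lesssim\|\nabla W(x)\|^2/n\lesssim\|\nabla_xf\|^2+(\tilde H-\tilde F)\lesssim\|\nabla_xf\|^2.$$

Since $\inf_xf\ge\tilde F(y)-W(y)$, the function $f(\cdot,y)$ is PŁ with a numerical constant. In particular, it attains its minimum. Antisymmetry gives the condition in $y$.

**Step 4: the subspaces.** In both copies, assign depths as follows:

- depth $j$ to $p_j$ and $q_j$, at every level;
- depth $(k-1)M+1+\min\{(j-M)_+,M\}$ to $z_{kj}$ and $w_{kj}$;
- depth $N+1$ to $u$ and $v$.

Let $X_t$ be spanned by the coordinates of depth at most $t$. Take $x\in X_{t+1}$ and $y\in X_t$ with $t<N$. The derivatives in coordinates of $x$ of depth at least $t+2$ vanish, for the following reasons.

- We have $\partial_{p_j}U=0$ if $p_j=q_j=q_{j-1}=0$, and $\partial_{q_j}U=0$ if $q_j=p_j=p_{j+1}=0$.
- The form $\langle w,Dz\rangle$ couples only coordinates of different players whose depths differ by at most one.
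- The $b_k$-derivatives of $P$ and $\sigma_1$ vanish if $b_k=0$. Their $a_k$-derivatives vanish if $a_k=b_{k-1}=0$, and these two sums involve coordinates of a single depth.
- We have $u=v=b_n=0$, and every $q_N$ belonging to $y$ is zero. So $h(b_n)g(nu)$ has zero gradient, and $\partial_uf=0$.
- Differentiating a radial function or map only rescales a block gradient or adds a multiple of the block itself.

This proves (13).

Finally, let $C_2\ge2\sup|B|$ be a numerical constant independent of $K$. For $x\in X_N$ we have $u=0$. The choice $y=(0,13,0)$ gives $\lambda=1$, so $\Phi(x)\ge K-C_2$. Since $H\le F^+$, we have $\Phi(0)\le K+C_2$. It suffices to take $K\ge7C_2$. □

### E. The optimal halving time

**Theorem III.7.** *There are numerical constants $c,C,\chi_0>0$ such that, for all $\tau>0$ and $\chi_0\le\chi\le\kappa$, the halving time of Definition 1 satisfies*

$$c\,\tau\chi\min\{\chi,\sqrt\kappa\}\le T^\star\le C\,\tau\chi\min\{\chi,\sqrt\kappa\}.$$

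**Remark III.1.** *The proof also limits exponential guarantees. Suppose that a deterministic method has a dimension-independent budget on each finite horizon. If it guarantees $\mathcal G(t)\le Ae^{-\sigma t}\mathcal G(0)$ or $V(t)\le Ae^{-\sigma t}V(0)$ on the whole class, then*

$$\sigma=O\Big(\frac{\log(2A)}{\tau\chi\min\{\chi,\sqrt\kappa\}}\Big).$$

*Indeed, on the hard instance neither quantity falls below half its initial value before time $\lfloor N/2\rfloor\tau$. For bounded $A$ and $\chi_0\le\chi\le\sqrt\kappa$, the exponent in Lemma III.1 therefore has the optimal order.*

*Proof.* **Upper bound.** Use Lemma III.1 if $\chi\le\sqrt\kappa$, noting that $V(0)\le\frac32\mathcal G(0,0)$. Otherwise use Lemma III.2. An evaluation of $\nabla\Phi(x)$ takes time $2\tau$: the first player sends $x$, and the second returns a best response.

In the stated time, either method gives $\Phi(\hat x)-f^\star\le\mathcal G(0,0)/8$. A mirror copy, run in parallel, gives $f^\star-\Psi(\hat y)\le\mathcal G(0,0)/8$.

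To obtain a finite budget, replace (3) by Euler's method with step $\tau/J$, and each best response by $J$ gradient steps from zero. Both procedures have a fixed horizon and Lipschitz updates, and $\|\nabla f(0,0)\|^2\le2L\mathcal G(0,0)$. As $J\to\infty$, their output errors are therefore $o(1)\sqrt{\mathcal G(0,0)/L}$, uniformly in $f$ and $d$. Since $\Phi$ and $\Psi$ are smooth, some $J$ depending only on $\kappa$ and $\chi$ halves the gap.

**Lower bound.** Multiply the function of Lemma III.6 by a constant so that it is two-sided PŁ with constant $\mu$. Its smoothness constants are then at most $C_*n\mu$ and $C_*M\sqrt n\,\mu$, for a numerical $C_*\ge1$.

Put $\chi_0=4C_*^2$. Let $n$ be the largest power of four not exceeding $\min\{\kappa,\chi^2\}/C_*^2$, and let

$$M=\min\Big\{\sqrt n,\ \Big\lfloor\frac{\chi}{C_*\sqrt n}\Big\rfloor\Big\}.$$

Then $n\ge4$, $M\ge1$, and the function belongs to the given class. Since $n\gtrsim\chi$,

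$$N=nM\gtrsim\chi\min\{\chi,\sqrt\kappa\}.$$

Let $d_0$ be the dimension of each variable of $f$. Fix a protocol with budget $Q$ and output time $T<\lfloor N/2\rfloor\tau$, in dimension $d\ge d_0+Q+1$. We use a resisting oracle, as in [12]. We construct $d\times d_0$ matrices $O_x,O_y$ with orthonormal columns and answer according to $f(O_x^\top x,O_y^\top y)$. This function belongs to the same class.

Each new column is chosen orthogonal to the earlier columns and to the corresponding parts of all queries and outputs generated so far. Thus every query has zero coordinates along the columns not yet chosen.

During $[k\tau,(k+1)\tau)$, a player receives only messages from earlier periods. We can therefore simulate the two players one after the other:

1. Choose the missing columns of $O_x$ for $X_{2k+1}$, and run the first player through this period. Its queries have coordinates in $X_{2k+1}\times X_{2k}$. By (13), the answers involve only columns already chosen.
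2. Choose the missing columns of $O_y$ for $X_{2k+2}$, and run the second player. Its queries have coordinates in $X_{2k+1}\times X_{2k+2}$. By (13) and antisymmetry, its answers also involve only chosen columns.

We have $2k+2\le N$ in every period up to time $T$. Choose the remaining columns after both outputs have been produced. Then $O_x^\top\hat x$ and $O_y^\top\hat y$ lie in $X_N$. Antisymmetry gives $\Psi=-\Phi$ for the unrotated function, so Lemma III.6 yields

$$\mathcal G(\hat x,\hat y)\ge\tfrac34\mathcal G(0,0)>0.$$

Hence $T^\star\ge\lfloor N/2\rfloor\tau$. □

## IV. Concluding remarks

Repeating the optimal protocol reaches relative accuracy $\varepsilon$ in time $O(T^\star\log(1/\varepsilon))$. Our lower bound concerns one halving, so we have not shown that the logarithmic factor is necessary. The proof also uses a dimension larger than the query budget. It does not cover randomized protocols, fixed dimension, or coupling constants $\ell>L$.
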